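# A Square Root Law for the Order of Moment Relaxations of Well-Conditioned and Random Polynomial Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the relaxation order at which moment matrices, of maximum rank or of minimum nuclear norm, yield real solutions of a polynomial system. Consider $n$ equations of degree at most $d$ in $n$ unknowns whose complex projective zeros are simple, with condition number $\kappa$. We prove that order $d/2+O(\sqrt{nd(n\log d+\log\kappa)})$ suffices, even after adding arbitrary equations and inequalities of degree at most $d$. Bounds based on the complex solutions are of order $nd$.

For Kostlan random systems our bound is $d/2+O(n\sqrt{d\log d})$ with high probability. For equal degrees $d\ge150$, we show that $d/2+n\sqrt d/20$ is necessary for computing the real radical, with probability tending to one as $n+d\to\infty$. We also bound the order for Gaussian perturbations of arbitrary square systems.

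**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; G.1.6 [Numerical Analysis]: Global optimization

**General Terms:** algorithms, theory

**Keywords:** moment matrix, real radical, nuclear norm minimization, condition number, smoothed analysis.

## 1. INTRODUCTION

Let $g_j\in\mathbb R[x_1,\dots,x_n]$ have degree $d_j\le d$, where $d\ge2$. We wish to compute the set $K$ of real solutions of

$$g_1(x)=\dots=g_{s_1}(x)=0 \tag{1}$$

that also satisfy

$$g_{s_1+1}(x)\ge0,\ \dots,\ g_{s_2}(x)\ge0. \tag{2}$$

Real solutions are often much rarer than complex ones. A Kostlan random system of $n$ equations of degree $d$ has $d^n$ complex solutions, and on average $d^{n/2}$ of them are real [16].

Lasserre, Laurent and Rostalski [12] compute $K$ by semidefinite programming. For $y=(y_\alpha)_{|\alpha|\le2t}$, let $\ell_y$ be the linear functional with $\ell_y(x^\alpha)=y_\alpha$. Put $M_l(g\,y)=(\ell_y(gx^{\alpha+\beta}))_{|\alpha|,|\beta|\le l}$ and $M_l(y)=M_l(1\,y)$. The relaxation of order $t$ is

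$$\begin{cases} y_0=1,\quad M_t(y)\succeq0,\\ M_{t-\lceil d_j/2\rceil}(g_j\,y)=0,& j\le s_1,\\ M_{t-\lceil d_j/2\rceil}(g_j\,y)\succeq0,& s_1<j\le s_2.\end{cases}\tag{3}$$

**Theorem 1** [12] *Suppose that (1) has finitely many real solutions and $K\neq\emptyset$. For large $t$, a solution of (3) for which $M_t(y)$ has maximum rank satisfies*

$$\operatorname{rank}M_l(y)=\operatorname{rank}M_{l-\lceil d/2\rceil}(y)\tag{4}$$

*for some $\lceil d/2\rceil\le l\le t$. All points of $K$ are then obtained from $M_l(y)$ by linear algebra.*

The matrix $M_t(y)$ has $\binom{n+t}{n}$ rows, so the cost is governed by the order at which (4) first holds. Following Henrion and Lasserre [9], Ma and Zhi [14] look for part of $K$ by solving

$$\min\ \|M_t(y)\|_*\quad\text{subject to (3)},\tag{5}$$

where the nuclear norm $\|\cdot\|_*$ equals the trace. They too raise $t$ until (4) holds.

The stated advantage of these methods is that they avoid the complex solutions. However, the known bounds on $t$ for zero-dimensional systems come from the complex quotient algebra [4, 10, 13]. For $n$ equations of degree $d$ they are of the size of the Macaulay bound $n(d-1)$, which is the degree needed to interpolate all complex solutions. The general bounds for real radicals are far larger; see the discussion in [5]. Recent quantitative results concern a given objective under optimality conditions [18], or random positive polynomials on the sphere [19]. To our knowledge, none of these results shows that the scarcity of real solutions lowers the order in Theorem 1.

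**Main results.** Assume that $s_1\ge n$ and that $g_1,\dots,g_n$ have only simple complex projective zeros. Let $\kappa$ be their condition number (Definition 1). Theorem 2 shows that *every* solution of (3) satisfies (4) once

$$t\ \ge\ \frac d2+C\sqrt{nd\,(n\log d+\log\kappa)},$$

where $C$ is an absolute constant. At this order a maximum rank solution yields all of $K$, and (5) yields a point of $K$ if there is one. Order $d/2$ is needed just to write down an equation of degree $d$.

For a Kostlan perturbation of size $\sigma\le1$ of any normalized square system, the bound is $d/2+Cn\sqrt{d\log(d/\sigma)}$ with probability at least $1-d^{-n}$ (Theorem 3).

Theorem 4 gives lower bounds that do not depend on the stopping rule. For a square Kostlan system of degree $d\ge150$, let $t_*$ be the first order at which the kernel of a maximum rank solution generates the real radical. Then

$$\frac d2+\frac{n\sqrt d}{20}\ \le\ t_*\ \le\ \frac d2+Cn\sqrt{d\log d}$$

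with probability tending to one as $n+d\to\infty$. For fixed $n$, large $d$ and $e^{-c_0d}\le\sigma\le1/d$, where $c_0>0$ is absolute, the smoothed bound on $t-d/2$ is optimal up to a constant factor.

In particular, for Kostlan systems with $n\ge\sqrt d$, moment matrices with $(C'd\log d)^{n/2}$ rows suffice with high probability. As $d\to\infty$ this is the expected number of *real* solutions raised to the power $1+o(1)$.

The constants are not optimized, so the gain over $n(d-1)$ appears only for large $d$. All statements concern exact solutions of (3) and (5).

The proof starts from Kronecker's interpolation formula, which gives a certificate of degree $O(nd)$. We approximate its ingredients on the real sphere in much lower degree and then absorb the error exactly. Approximation in degree about $\sqrt{d\log d}$ was used by Diatta and Lerario [7] to study the topology of random hypersurfaces. Absorbing a small residual into a sum of squares is familiar from Peyrl and Parrilo [15]. The shape of our bound resembles the size-degree trade-off of Atserias and Hakoniemi [3] for Boolean refutations.

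**Structure of the paper.** Section 2 states the main theorem and reduces it to a homogeneous statement, which is proved in Section 3. Section 4 treats random systems and lower bounds.

## 2. COMPUTING REAL ROOTS AT LOW ORDER

Throughout, $s_1\ge n$ and $d_1,\dots,d_n\ge1$. Let $f=(f_1,\dots,f_n)$ consist of the homogenizations of $g_1,\dots,g_n$ in the variables $x_0,\dots,x_n$. Put $D=d_1\cdots d_n$, and let $V\supseteq K$ be the set of real solutions of $g_1=\dots=g_n=0$. The letter $C$ denotes absolute constants.

We write $|\cdot|$ for the Hermitian norm of a vector and the operator norm of a matrix. For a polynomial map $p$ on $\mathbb C^{n+1}$, we write $p'$ for its Jacobian matrix and set

$$\|p\|=\max\{|p(x)|:\ x\in\mathbb C^{n+1},\ |x|\le1\}.$$

If $\deg p\le M$ with $M\geq 1$, then

$$|p(x)|\le\max(1,|x|)^M\|p\|,\qquad \|p'\|\le eM\|p\|.\tag{6}$$

The first inequality is the maximum principle on a line through the origin. The second follows from it by Cauchy's estimate on discs of radius $1/M$.

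**Definition 1** *Let $J(w)=\det(f'(w)f'(w)^*)^{1/2}$. The condition number of $f$ is*

$$\kappa=\max\Big\{1,\ \sup\big\{\|f\|^n/J(w):\ w\in\mathbb C^{n+1},\ |w|=1,\ f(w)=0\big\}\Big\}.$$

Thus $\kappa<\infty$ exactly when $f$ has $D$ simple zeros in complex projective space. We write $y^\mu$ for the moment vector of a measure $\mu$, and $I(K)$ for the vanishing ideal of $K$.

**Theorem 2** *There is an absolute constant $C$ such that the following holds whenever $\kappa<\infty$ and $t\ge d/2+C\sqrt{nd(n\log d+\log\kappa)}$.*

*(a) For every solution $y$ of (3) there is a probability measure $\mu$ on $K$ such that $y_\alpha=y^\mu_\alpha$ for $|\alpha|\le2t-3$ and $M_t(y)\succeq M_t(y^\mu)$. In particular, (3) is infeasible if $K=\emptyset$.*

*(b) Every solution satisfies (4) with $l=t-2$, and both ranks equal $|\operatorname{supp}\mu|$. If $M_t(y)$ has maximum rank, then $\operatorname{supp}\mu=K$ and $\ker M_t(y)$ generates $I(K)$.*

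*(c) The optimal solutions of (5) are the moment vectors of the probability measures on the minimizers of $\sum_{|\alpha|\le t}x^{2\alpha}$ over $K$. If the minimizer is unique, the optimal matrix has rank one.*

We deduce Theorem 2 from the following homogeneous version.

**Proposition 1** *Let $\kappa<\infty$ and $B=d^n\kappa$. There is an integer $1\le k\le C\sqrt{nd\log B}$ with the following properties.*

*(i) For each real projective zero of $f$, some real form of degree $k$ is nonzero there and vanishes at all other real projective zeros.*

*(ii) Let $\tau\ge d/2+2k+1$ be an integer. Let $L$ be a linear functional on real forms of degree $2\tau$ that is nonnegative on squares and vanishes on multiples of $f_1,\dots,f_n$. Then $L$ is a nonnegative combination of evaluations at real zeros of $f$.*

**Proof of Theorem 2.** Choose the constant so that $t\ge d/2+2k+2$. By (i), there are polynomials $p_v$, $v\in V$, of degree at most $k$ with $p_v(v')=\delta_{vv'}$ on $V$.

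(a) Put $\tau=t-1$ and $L(p)=\ell_y(p(1,x))$ for forms $p$ of degree $2\tau$. Since $2\tau-d_i\le2(t-\lceil d_i/2\rceil)$, part (ii) applies to $L$. A polynomial of degree at most $2t-3$, homogenized to degree $2\tau$, is divisible by $x_0$. So zeros at infinity do not contribute, and $\ell_y$ agrees up to degree $2t-3$ with a measure $\mu$ on $V$ of mass $y_0=1$.

For each $j$ we have $\mu(\{v\})g_j(v)=\ell_y(g_jp_v^2)$. By (3), this is zero for $j\le s_1$ and nonnegative otherwise. Hence $\mu$ is supported on $K$.

Given $q$ of degree at most $t$, put $q_0=\sum_vq(v)p_v$ and $q_1=q-q_0$. Then $q_1$ vanishes on $V$, and $\deg q_0q_1\le t+k\le2t-3$. Therefore

$$\ell_y(q^2)=\int q^2\,d\mu+\ell_y(q_1^2)\ge\int q^2\,d\mu.$$

(b) The polynomials $p_v$ show that $\operatorname{rank}M_l(y)=|\operatorname{supp}\mu|$ for $k\le l\le t-2$. This range contains $t-2-\lceil d/2\rceil$.

The kernel of a maximum rank solution lies in the kernel of every feasible matrix, as one sees by averaging the two. Point masses on $K$ are feasible, so this kernel lies in $I(K)$. For $v\in K$ it follows that $\mu(\{v\})=\ell_y(p_v^2)>0$. The kernel also contains all elements of $I(K)$ of degree at most $k+1$. These generate $I(K)$, because $K$ can be interpolated in degree $k$.

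(c) The vector $y^\mu$ is feasible, and

$$\operatorname{Tr}M_t(y)\ge\operatorname{Tr}M_t(y^\mu)=\int\sum_{|\alpha|\le t}x^{2\alpha}\,d\mu.$$

By (a), equality holds only if $y=y^\mu$. The assertion follows. □

## 3. CONVERGENCE ANALYSIS

In this section we prove Proposition 1. Let $S\subset\mathbb R^{n+1}$ be the unit sphere with its uniform probability measure. Let $P_s$ be the space of restrictions to $S$ of polynomials of degree at most $s$. We write $|u|_S=\max_S|u|$, and $\Pi_k$ for the $L^2$ projection onto $P_k$.

Real functionals are extended complex linearly. A real functional $L$ on $P_{2\tau}$ is *positive* if $L(|u|^2)\ge0$ for all $u\in P_\tau$. Put

$$N_s=\binom{n+1+s}{n+1}^{3/2}.$$

**Lemma 1** *(a) If $L$ is positive on $P_{2\tau}$ and $s\le2\tau$, then $|L(u)|\le N_s|u|_SL(1)$ for all $u\in P_s$.*

*(b) If $p$ is a polynomial of degree at most $M$, then $|p-\Pi_kp|_S\le N_Me^{-k^2/(4M)}\|p\|$.*

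**Proof.** Put $\zeta=x_0+ix_1$ and $\varphi_l=\zeta^l$. The spherical harmonics of degree $l$ form an irreducible representation of $O(n+1)$ that contains $\varphi_l$. Let $\nu_l$ be its dimension. By Schur's lemma, the component of $u$ in this space is

$$u_l=\frac{\nu_l}{\|\varphi_l\|_{L^2}^2}\int_{O(n+1)}\langle u,\varphi_l\circ U\rangle\ \varphi_l\circ U\ dU.\tag{7}$$

We have $\|\varphi_l\|_{L^2}^2=\prod_{j=1}^l\frac{j}{j+(n-1)/2}\ge\binom{n+l}{n}^{-1}$ and $\sum_{l\le s}\nu_l\le\binom{n+1+s}{n+1}$. Hence

$$\sum_{l\le s}\nu_l/\|\varphi_l\|_{L^2}\le N_s.\tag{8}$$

(a) On $S$ we have $|\zeta|^{2a-2}-|\zeta|^{2a}=\sum_{j\ge2}|x_j\zeta^{a-1}|^2$. Thus $L(|\zeta|^{2a})\le L(1)$ for $a\le\tau$. Writing $l=a+b$ with $a,b\le\tau$, the Cauchy–Schwarz inequality gives $|L(\varphi_l)|\le L(1)$. The same holds for $\varphi_l\circ U$. Now apply $L$ to (7), sum over $l\le s$, and use (8).

(b) Let $R_\theta$ be the rotation by $\theta$ in the $(x_0,x_1)$ plane. The identity

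$$\langle p\circ R_\theta,\varphi_l\rangle=e^{il\theta}\langle p,\varphi_l\rangle$$

extends analytically to complex $\theta$. For $\theta=-i\beta$ and $x\in S$ we have $|R_\theta x|^2\le\cosh2\beta\le e^{2\beta^2}$. By (6), with $\beta=l/(2M)$,

$$|\langle p,\varphi_l\rangle|\le e^{M\beta^2-l\beta}\|p\|\,\|\varphi_l\|_{L^2}=e^{-l^2/(4M)}\|p\|\,\|\varphi_l\|_{L^2}.$$

The same holds for $\varphi_l\circ U$. Sum (7) over $k<l\le M$, using $|\varphi_l|_S\le1$ and (8). □

From now on, $B^{O(1)}$ denotes a quantity bounded by $B^C$ for an absolute constant $C$. Note that $2^n$, $d$ and $D$ are at most $B$. Rescaling $f$ and making a real linear change of coordinates do not affect properties (i) and (ii). We use this freedom while keeping the original value of $B$.

**Lemma 2** *We may assume that $\|f\|\le1$ and that every complex unit zero $w$ of $f$ satisfies $J(w)^{-1}\le B^{O(1)}$ and $|\sum_jw_j^2|^{-1}\le B^{O(1)}$.*

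**Proof.** Scale $f$ so that $\|f\|=1$. Choose $a_0,\dots,a_n$ independently and uniformly in $[1,1+1/d]$. A unit zero $w$ has a coordinate with $|w_j|^2\ge1/(n+1)$. Conditioning on the other $a_i$ gives

$$\Pr\Big(\big|\textstyle\sum_ja_jw_j^2\big|<\eta\Big)\le2\eta(n+1)d.$$

For $\eta=1/(4(n+1)dD)$, some choice avoids this event at all $D$ projective zeros.

Substitute $x_j/\sqrt{a_j}$ for $x_j$. This does not increase $\|f\|$. The new unit zeros are the normalizations of $(\sqrt{a_j}w_j)_j$, so their sums of squares have modulus at least $\eta/2$. By homogeneity and the chain rule, $J$ decreases by a factor of at most $(1+1/d)^{nd/2}\le e^{n/2}$. □

Put $f_0=(\sum_jx_j^2-1)/2$ and $F=(f_0,\dots,f_n)$. By Lemma 2, the zero set $W\subset\mathbb C^{n+1}$ of $F$ consists of $2D$ points $w$, with $1\le|w|\le B^{O(1)}$. Let $Z=W\cap S$ be the set of real ones. The next lemma is Kronecker's classical construction, with norm estimates.

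**Lemma 3** *For $w\in W$ there are a polynomial $E_w$ and a polynomial matrix $A_w$, of degree at most $nd$ and norm at most $B^{O(1)}$, such that*

$$E_w(w')=\delta_{ww'}\ \ (w'\in W),\qquad\sum_{w\in W}E_w=1,\qquad(x-w)E_w=A_wF.\tag{9}$$

*Replacing $w$ by $\bar w$ conjugates their coefficients. Distinct points $w,w'\in W$ satisfy $|w-w'|^{-1}\le B^{O(1)}$.*

**Proof.** Let $m=\sum_{i=1}^n(d_i-1)$ and $\rho=|w|$. We have $f'(w)w=0$ and $w^Tw=1$. Computing in a unitary basis that starts with $w/\rho$ gives

$$|\det F'(w)|=\rho^{m-1}J(w/\rho)\ne0.$$

The matrix $H_w(x)=\int_0^1F'(w+\theta(x-w))\,d\theta$ satisfies $F(x)=H_w(x)(x-w)$. Define

$$E_w=\frac{\det H_w}{\det F'(w)},\qquad A_w=\frac{\operatorname{adj}H_w}{\det F'(w)}.$$

Their degrees are at most $m+1\le nd$. The last identity in (9) is Cramer's rule. Together with $E_w(w)=1$, it implies the first.

The system $F$ has the Bézout number of simple zeros in $\mathbb C^{n+1}$. The Euler–Jacobi theorem [8, Chapter 5] then states that $\sum_wq(w)/\det F'(w)=0$ for every polynomial $q$ of degree at most $m$. Now $\det H_w(x)$ is a polynomial of total degree at most $m+1$ in $(x,w)$. Hence every nonconstant monomial in $x$ has coefficient zero in $\sum_wE_w$. Evaluating at a point of $W$ shows that the constant is $1$.

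For $|x|\le\rho$, homogeneity and (6) give

$$H_w(x)=\operatorname{diag}(\rho,\rho^{d_1-1},\dots,\rho^{d_n-1})\,\widetilde H,\qquad|\widetilde H|\le1+ed\le4d.$$

Since $\rho\ge1$, both $|E_w(x)|$ and $|A_w(x)|$ are at most $\rho^2(4d)^{n+1}/J(w/\rho)\le B^{O(1)}$ on this ball. By (6), the gradient of $E_w$ is also at most $B^{O(1)}$ there. For distinct $w,w'$ with $|w'|\le|w|$, we conclude that $1=E_w(w)-E_w(w')\le B^{O(1)}|w-w'|$. □

Multiply the last identity in (9) by its conjugate factor $(x-\bar w)^TE_{\bar w}$ and sum over $w$. Since $f_0=0$ on $S$, we obtain

$$\sum_{w\in W}|x-w|^2|E_w|^2=\sum_{i=1}^nQ_if_i\quad\text{on }S,\tag{10}$$

where $Q_i=\sum_wE_{\bar w}\,((x-\bar w)^TA_w)_i$. The polynomials $Q_i$ are real and vanish on $Z$. They have degree at most $M:=3nd$ and norm at most $B^{O(1)}$.

We now lower the degree of the certificate (10), leaving the equations $f_i$ unchanged.

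**Proof of Proposition 1.** Let $c$ be a large absolute constant, and put

$$\varepsilon=B^{-c},\qquad k=\min\big(M,\lceil\sqrt{4cM\log B}\,\rceil\big),\qquad s=d+2k.$$

Since $s\le7nd$, both $N_s$ and $N_M$ are at most $(e(1+7d))^{3(n+1)/2}\le B^{O(1)}$. None of the implied constants below depends on $c$.

*Step 1: approximation that is exact on $Z$.* For $\deg p\le M$ we have $|p-\Pi_kp|_S\le\varepsilon B^{O(1)}\|p\|$. This is Lemma 1(b) if $k<M$, and is trivial if $k=M$.

For large $c$, the matrix $((\Pi_kE_z)(z'))_{z,z'\in Z}$ therefore differs from the identity by a matrix with absolute row sums at most $1/2$. Inverting it gives real $u_z\in P_k$ with $u_z(z')=\delta_{zz'}$ and $|u_z|_S\le B^{O(1)}$.

The function $u_z(x)+(-1)^ku_z(-x)$ is the restriction of a form of degree $k$. It equals $1$ at $z$ and vanishes on $Z\setminus\{\pm z\}$. This proves (i).

Define

$$Tp=\Pi_kp+\sum_{z\in Z}(p-\Pi_kp)(z)\,u_z\in P_k.$$

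The operator $T$ is linear, commutes with conjugation, and fixes $1$. Moreover $Tp=p$ on $Z$, and $|Tp-p|_S\le\varepsilon B^{O(1)}\|p\|$ for $\deg p\le M$. Put $q_w=TE_w$, so that $\sum_wq_w=1$, and let

$$G=\sum_{w\in W}|x-w|^2|q_w|^2,\qquad R=G-\sum_{i=1}^n(TQ_i)f_i\in P_s.$$

By (10),

$$|R|_S\le\varepsilon B^{O(1)}.\tag{11}$$

All the functions $(x_j-w_j)q_w$, $TQ_i$ and $f_i$ vanish on $Z$. Hence $R$ and its gradient along $S$ vanish on $Z$.

*Step 2: the functional.* Let $L$ be as in (ii). Each element of $P_{2\tau}$ is uniquely the sum of a form of degree $2\tau$ and a form of degree $2\tau-1$. Extend $L$ to $P_{2\tau}$ by zero on the latter.

If $p$ and $q$ are real forms of degrees $\tau$ and $\tau-1$, then $L((p+q)^2)=L(p^2)+\sum_jL((x_jq)^2)$. So the extension is positive. It also vanishes on $f_iP_{2\tau-d_i}$. Consequently

$$\gamma:=L(G)=L(R)\ge0.$$

Let $\mathcal A\subset P_{k+1}$ be the family of real functions

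$$(x_j-z_j)q_z\quad(z\in Z,\ 0\le j\le n),\qquad b=1-\sum_{z\in Z}q_z=\sum_{w\in W\setminus Z}q_w.$$

It has $B^{O(1)}$ members. We claim that

$$L(a^2)\le B^{O(1)}\gamma\qquad(a\in\mathcal A).\tag{12}$$

This is clear for $a=(x_j-z_j)q_z$. For nonreal $w$, the identity $|x-w|^2=|x-\operatorname{Re}w|^2+|\operatorname{Im}w|^2$ gives $L(|q_w|^2)\le|\operatorname{Im}w|^{-2}\gamma$. Lemma 3, applied to $w$ and $\bar w$, bounds this by $B^{O(1)}\gamma$. The triangle inequality for the seminorm $L(|\cdot|^2)^{1/2}$ then gives (12) for $b$.

*Step 3: dividing the remainder.* We claim that

$$R=\sum_{a,a'\in\mathcal A}u_{aa'}\,a\,a',\qquad u_{aa'}\in P_s,\quad|u_{aa'}|_S\le B^{O(1)}|R|_S.\tag{13}$$

Extend $R$ to a harmonic polynomial of degree at most $s$. It is bounded by $|R|_S$ on the real unit ball. Kellogg's inequality [11] states that $|\nabla p|\le(\deg p)^2\max|p|$ on this ball. So the first and second derivatives of $R$ are bounded there by $s^2|R|_S$ and $s^4|R|_S$.

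At $z\in Z$ the gradient of $R$ is a multiple of $z$, and $z^T(x-z)=-|x-z|^2/2$ on $S$. Taylor's formula therefore gives

$$R=(x-z)^TU_z(x)(x-z)\quad\text{on }S,\tag{14}$$

where the entries of $U_z$ lie in $P_{s-2}$ and are bounded by $s^4|R|_S$.

Expand $R=R\,(b+\sum_zq_z)^2$. The term $Rb^2$ has the required form, and by (14) so do the terms $Rbq_z$ and $Rq_z^2$. For $z\ne z'$, put $v=(z'-z)/|z'-z|^2$. Then $|v|\le B^{O(1)}$ by Lemma 3, and $1=v^T(x-z)-v^T(x-z')$. Thus

$$Rq_zq_{z'}=\big(v^T(x-z)q_z\big)(Rq_{z'})-\big(v^T(x-z')q_{z'}\big)(Rq_z).$$

Applying (14) at $z'$ in the first term and at $z$ in the second proves (13).

*Step 4: absorbing the remainder.* The functionals $u\mapsto L((a\pm a')^2u)$ are positive on $P_{2(\tau-k-1)}$, and $s\le2(\tau-k-1)$ by hypothesis. Lemma 1(a) and polarization give

$$|L(uaa')|\le\tfrac12N_s|u|_S\big(L(a^2)+L(a'^2)\big)\qquad(u\in P_s).$$

Combining this with (11), (12) and (13), we find

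$$\gamma=L(R)\le\varepsilon B^{O(1)}\gamma.$$

Fix $c$ so large that $\varepsilon B^{O(1)}<1$. Then $\gamma=0$, so $L(a^2)=0$ for all $a\in\mathcal A$.

*Step 5: the measure.* For any real $a\in P_{k+1}$,

$$L(a^2)=0\quad\Longrightarrow\quad L(aP_{2\tau-k-1})=0.\tag{15}$$

Indeed, Lemma 1(a), applied to $L(a^2\,\cdot)$, gives $L(a^2u^2)=0$ for real $u\in P_{\tau-k-1}$. By Cauchy–Schwarz, $L(auu')=0$ for all $u'\in P_\tau$. The products $uu'$ span $P_{2\tau-k-1}$.

For $p\in P_{2k+2}$, the function

$$p-\sum_zp(z)q_z=pb+\sum_z(p-p(z))q_z$$

is a combination of members of $\mathcal A$ with multipliers in $P_{2k+2}\subseteq P_{2\tau-k-1}$. By (15),

$$L(p)=\sum_{z\in Z}c_z\,p(z),\qquad c_z=L(q_z).\tag{16}$$

Taking $p=q_z^2$ shows that $c_z\ge0$.

For $|\alpha|=k+1$, the function $p_\alpha=x^\alpha-\sum_zz^\alpha q_z$ vanishes on $Z$, so $L(p_\alpha^2)=0$ by (16). By (15), both sides of (16) vanish on $p_\alpha P_{2\tau-k-1}$. These spaces together with $P_k$ span $P_{2\tau}$, by induction on the degree of a monomial. Hence (16) holds on all of $P_{2\tau}$, which proves (ii). □

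## 4. RANDOM SYSTEMS AND LOWER BOUNDS

A *Kostlan system* $\xi=(\xi_1,\dots,\xi_n)$ consists of the forms

$$\xi_i=\sum_{|\alpha|=d_i}\binom{d_i}{\alpha}^{1/2}\gamma_{i,\alpha}\,x^\alpha$$

with independent standard real Gaussians $\gamma_{i,\alpha}$. Each $\xi_i$ is a standard Gaussian vector for the Bombieri–Weyl inner product.

### 4.1 Smoothed analysis

**Theorem 3** *Let $\bar f$ be any system of real forms of degrees $d_1,\dots,d_n$ with $\|\bar f\|\le\sqrt n$. Let $0<\sigma\le1$, $f=\bar f+\sigma\xi$ and $g_i=f_i(1,x)$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\kappa\le d^{Cn}\sigma^{-n}\delta^{-2}.$$

*Consequently, with probability at least $1-d^{-n}$, the conclusions of Theorem 2 hold for all*

$$t\ge d/2+Cn\sqrt{d\log(d/\sigma)}$$

*and all choices of further constraints of degree at most $d$.*

**Proof.** *The norm.* For fixed $|x|\le1$, the values $\xi_i(x)$ are independent centered Gaussian vectors in $\mathbb C=\mathbb R^2$ with $\mathbb E|\xi_i(x)|^2\le1$. Hence $\mathbb Ee^{|\xi(x)|^2/4}\le2^{n/2}$.

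The complex unit ball has a $1/(6d)$-net with at most $(18d)^{2n+2}$ points. By (6), $\|\xi\|$ is at most twice the maximum of $|\xi|$ on this net. So with probability at least $1-\delta/2$,

$$\|\xi\|^2\le C(n\log d+\log(1/\delta)),\tag{17}$$

and then $\|f\|^n\le n^{n/2}d^{Cn}/\delta$.

*The Jacobian.* It remains to show that

$$\Pr\big(J(w)\le\eta\text{ for some complex unit zero }w\big)\le\eta\,d^{Cn}\sigma^{-n}n^{-n/2}.\tag{18}$$

Fix a $1/(2d)$-net of the complex unit sphere with at most $(6d)^{2n+2}$ points. Given a zero $w$ as in (18), choose a net point $a$ within distance $1/(2d)$, and put $\tilde w=w/(a^*w)$. Then $|\tilde w|^d\le2$, and $\tilde w$ lies in the open unit ball $X_a$ about $a$ in $a+a^\perp\cong\mathbb C^n$.

Write $(a^*x)^{d_i}=p+\sqrt{-1}\,q$ with real forms $p,q$. Both have Bombieri–Weyl norm at most $1$, and one of them has modulus at least $1/2$ at $\tilde w$. Let $\psi_i$ be that form, rescaled to norm $1$. There are at most $d^{Cn}$ possible tuples $(a,\psi_1,\dots,\psi_n)$, so it suffices to bound the probability for one fixed tuple.

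Splitting off the component of $\xi_i$ along $\psi_i$, write $f_i=\phi_i-\beta_i\psi_i$. Here $\beta\sim N(0,\sigma^2I_n)$ is independent of $\phi$. Condition on $\phi$, and consider the rational map $\Phi=(\phi_i/\psi_i)_i$ on the part of $X_a$ where no $\psi_i$ vanishes. The zero above satisfies

$$\Phi(\tilde w)=\beta,\qquad|\det\Phi'(\tilde w)|\le2^nJ(\tilde w)\le4^n\eta.$$

The critical values of $\Phi$ lie in a proper complex algebraic subset of $\mathbb C^n$, which meets $\mathbb R^n$ in a null set. So we may assume that $\tilde w$ lies on

$$\Gamma=\{x:\ \operatorname{Im}\Phi(x)=0,\ \det\Phi'(x)\ne0\},$$

a real $n$-dimensional submanifold of the unit ball in $\mathbb R^{2n}$.

If $v_1,\dots,v_n$ is a real orthonormal tangent basis of $\Gamma$, then $|\det_{\mathbb C}(v_1,\dots,v_n)|\le1$ by Hadamard's inequality. Hence the Jacobian of $\Phi:\Gamma\to\mathbb R^n$ is at most $|\det\Phi'|$. By the area formula, the values of $\beta$ in question have Lebesgue measure at most $4^n\eta\operatorname{vol}_n(\Gamma)$.

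To bound the volume, project $\Gamma$ onto the $\binom{2n}{n}$ coordinate $n$-planes. At each point the absolute Jacobians of these projections sum to at least $1$, by the Cauchy–Binet formula. The regular points in a fibre are nonsingular solutions of the $n$ equations $\operatorname{Im}(\phi_i\overline{\psi_i})=0$ in $n$ real unknowns. By Bézout's theorem there are at most $(2d)^n$ of them. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so

$$\operatorname{vol}_n(\Gamma)\le4^n(2d)^n(2\pi e/n)^{n/2}.$$

The density of $\beta$ is at most $(2\pi\sigma^2)^{-n/2}$, and (18) follows.

Choosing $\eta$ so that the right side of (18) is $\delta/2$ gives the bound on $\kappa$. The last assertion follows from Theorem 2 with $\delta=d^{-n}$. □

### 4.2 Lower bounds

Now let $s_1=s_2=n$ and $d_1=\dots=d_n=d$, and put $r=|V|$. All maximum rank solutions of (3) have the same kernel. For $r>0$, let $t_*$ be the least order $t\ge\lceil d/2\rceil$ at which this kernel generates the real radical $I(V)$.

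**Theorem 4** *(a) Outside a null set of systems, if $0<r<d^n$ and $j$ is the least integer with $\binom{n+j}{n}>r$, then*

$$t_*\ge\frac{d+j}{2}\ge\frac d2+\frac n2\Big(\frac{r^{1/n}}{e}-1\Big).$$

*(b) For Kostlan systems with $d\ge150$, with probability tending to one as $n+d\to\infty$,*

$$d/2+n\sqrt d/20\le t_*\le d/2+Cn\sqrt{d\log d}.$$

*(c) There is an absolute constant $c_0>0$ with the following property. For every $n$, all sufficiently large $d$, and $e^{-c_0d}\le\sigma\le1/d$, there is $\bar f$ with $\|\bar f\|\le\sqrt n$ such that, with probability at least $1-2d^{-n}$, the system $\bar f+\sigma\xi$ satisfies*

$$t_*\ge d/2+\tfrac1{50}\sqrt{nd\log(1/\sigma)}.$$

We use the uniform position theorem [1, Chapter III, §1]. It states that, in a general hyperplane section of an irreducible complex projective curve, subsets of equal cardinality impose equally many conditions on a given linear system.

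**Proof.** (a) For almost every system, the $d^n$ complex zeros are simple and affine. They form a general hyperplane section of the irreducible curve $f_2=\dots=f_n=0$, embedded by forms of degree $d$. They impose at most $\binom{n+l}{n}$ conditions on polynomials of degree at most $l$, and this number is at most $r$ if $l<j$. Uniform position therefore gives:

(∗) A polynomial of degree less than $j$ that vanishes on $V$ vanishes at all complex solutions.

Suppose that $t<(d+j)/2$. The kernel of a maximum rank solution vanishes on $V$. If $t<j$, then by (∗) it also vanishes at a nonreal solution, so it does not generate $I(V)$.

If $t\ge j$, then $l:=2t-2\lceil d/2\rceil<j<d$. By Max Noether's theorem, a form vanishing at all $d^n$ simple zeros lies in $(f_1,\dots,f_n)$, so it is zero if its degree is less than $d$. By (∗), no nonzero polynomial of degree at most $l$ vanishes on $V$.

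For $v\in V$ and small $\theta>0$, let $v^\pm$ be the real points near $v$ with $g(v^\pm)=(\pm\theta,0,\dots,0)$. We claim that, for some such $\theta$, the origin lies in the convex hull of the $2r$ vectors $\pm((v^\pm)^\alpha)_{|\alpha|\le l}$. Otherwise, separation gives polynomials $h_\theta$ of degree at most $l$ and unit coefficient norm with

$$h_\theta(v^+)>0>h_\theta(v^-)\qquad(v\in V).$$

A limit point of $h_\theta$ as $\theta\to0$ is nonzero and vanishes on $V$, a contradiction.

The claim provides a probability measure $\mu$ on the points $v^\pm$ with $\int hg_i\,d\mu=0$ for all $i$ and all $h$ of degree at most $l$. Thus $y^\mu$ is feasible. The kernel of a maximum rank solution then vanishes on $\operatorname{supp}\mu$, which is disjoint from $V$. Again it does not generate $I(V)$.

The second inequality follows from $\binom{n+j}{n}\le(e(1+j/n))^n$.

(b) The ratio $r/d^{n/2}$ tends to $1$ in probability as $n\to\infty$, uniformly in $d$ [17, Theorem 2]. It also does so as $d\to\infty$ for fixed $n$ [2, 6]. Hence $d^{n/2}/2\le r<d^n$ with probability tending to one as $n+d\to\infty$. For $d\ge150$ we have $\sqrt d/(2e)-1\ge\sqrt d/10$, so (a) gives the lower bound. The upper bound follows from Theorems 2(b) and 3.

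(c) Let $l$ be the largest integer with $l\le\sqrt{d\log(1/\sigma)}$ and $l\equiv d\pmod 2$. For $c_0\le1$ we have $l\le d$. Let $T_l$ be the Chebyshev polynomial, and let $\bar f_i$ be the form of degree $d$ that equals $\sqrt\sigma\,T_l(x_i)$ on $S$.

For complex $x$ with $|x|\le1$, put $u_\pm=x_i\pm(-\sum_{j\ne i}x_j^2)^{1/2}$. Then $|u_+|^2+|u_-|^2\le2$, and

$$\bar f_i(x)=\tfrac12\sqrt\sigma\,(u_+u_-)^{(d-l)/2}(u_+^l+u_-^l).$$

The weighted arithmetic-geometric mean inequality gives

$$|\bar f_i(x)|\le\sqrt\sigma\,(1+l/d)^{(d+l)/4}(1-l/d)^{(d-l)/4}\le\sqrt\sigma\,e^{l^2/(2d)}\le1.$$

Hence $\|\bar f\|\le\sqrt n$.

Since $\sigma\le1/d$, for large $d$ the estimate (17) gives $\sigma\|\xi\|<\sqrt\sigma$ with probability at least $1-d^{-n}$. The interval $[-1/(2\sqrt n),1/(2\sqrt n)]$ contains at least $l/(\pi\sqrt n)-2\ge l/(4\sqrt n)$ intervals between consecutive extrema of $T_l$.

Lift a product of $n$ such intervals to the hemisphere $x_0>0$. Then $f_i$ has strictly opposite signs on the two faces in direction $i$. By the Poincaré–Miranda theorem, $f$ has a zero in the interior of this box. Thus $r\ge(l/(4\sqrt n))^n$.

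On the other hand, Theorems 2(b) and 3 show, with probability at least $1-d^{-n}$, that $r$ is the rank of a moment matrix of order at most $Cn\sqrt{d\log(d/\sigma)}\le Cnd\sqrt{2c_0}$. Then

$$r\le\big(e(1+Cd\sqrt{2c_0})\big)^n<d^n$$

if $c_0$ is small and $d$ is large. Part (a) now gives $t_*-d/2\ge l\sqrt n/(8e)-n/2$, which proves the assertion for large $d$. □

**Remark 1** Part (c) shows that, for fixed $n$, the term $\sqrt{d\log(d/\sigma)}$ in Theorem 3 cannot be improved in the stated range of $\sigma$. We do not know whether the factor $\sqrt{\log d}$ in part (b) can be removed.
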